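\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dts}{,\dots,}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[Several $H$-selfadjoint Wigner matrices]
{On the joint spectral properties of several $H$-selfadjoint Wigner matrices and related finite rank deformations}
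\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $k$ independent real Wigner matrices with finite fourth moments, deformed multiplicatively and additively in a fixed set of coordinates. We show that some noncommutative polynomial in these matrices has an outlying eigenvalue if and only if the spectral radius $\varrho$ of an explicit finite matrix exceeds one. If the first row of each matrix is multiplied by $d\in\Comp$, the condition reads $k|d-1|^2>1$. For symmetric deformations of GOE matrices with positive definite multipliers, observed up to a common rotation, $\varrho$ governs all statistical tests. The deformed and undeformed laws are contiguous for $\varrho<1$, with an explicit limit of the total variation distance, and asymptotically singular for $\varrho\geq1$.
\end{abstract}

\maketitle

\section*{Introduction}

Let $W$ be an $N\times N$ Wigner matrix and let $H^{(d)}=\diag(d,1\dts1)$, with $d$ real and nonzero. The product $H^{(d)}W$ is selfadjoint in an inner product which is indefinite for $d<0$. Pagacz and Wojtylak \cite{PW1} (see also \cite{Woj,PW2}) expanded its Weyl function in terms of weighted Dyck paths. The limit function has zeros outside $[-2,2]$, which produce outlying eigenvalues, precisely when $|d-1|>1$.

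Suppose that the same $H^{(d)}$ acts on several independent Wigner matrices,
\begin{equation}\label{basic}
X_i=H^{(d)}W_i,\qquad i=1\dts k.
\end{equation}
One can now inspect the spectrum of any noncommutative polynomial in $X_1\dts X_k$. \emph{For which $d$ does at least one of these polynomials have an outlier? If none has, can $H^{(d)}$ be detected in some other way that does not use the basis?}

We study both questions for the more general matrices
\begin{equation}\label{model}
X_i=\matp{B_i&0\\0&I_{N-\kappa}}W_i\matp{C_i&0\\0&I_{N-\kappa}}+\matp{A_i&0\\0&0},\qquad i=1\dts k.
\end{equation}
Here $k$, $\kappa$ and $A_i,B_i,C_i\in\Comp^{\kappa\times\kappa}$ do not depend on $N$, the $C_i$ are invertible, and the $W_i$ are independent real Wigner matrices with finite fourth moments. Put
$$
D_i=B_iC_i,\qquad \Theta_i=D_i-I_\kappa .
$$
Let $M_i$ be the matrix with $\kappa\times\kappa$ blocks, indexed by $0\dts k$, whose only nonzero blocks are
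\begin{equation}\label{M}
(M_i)_{00}=A_i,\qquad (M_i)_{0i}=\Theta_i,\qquad (M_i)_{i0}=I_\kappa .
\end{equation}
The answers are given in terms of
$$
K=\sum_{i=1}^kM_i\otimes\overline{M_i},\qquad \varrho=\text{the spectral radius of }K .
$$

Theorem \ref{outliers} says that for $\varrho\leq1$ no polynomial in $X_1\dts X_k$ has outliers, even if matrix coefficients are allowed. For $\varrho>1$ an explicit linear polynomial has an outlier at $\varrho$, and some polynomial with scalar coefficients has an outlier as well. In the case \eqref{basic} one has $\varrho=\sqrt k\,|d-1|$, so the interval $[0,2]$ shrinks to
$$
\big[1-k^{-1/2},\ 1+k^{-1/2}\big].
$$

Theorem \ref{contig} treats the second question for GOE matrices, real symmetric $A_i$ and real positive definite $B_i=C_i$. The tuple is observed after conjugation by a Haar orthogonal matrix. For $\varrho<1$ no test tells it from the undeformed tuple with vanishing error, and the total variation distance between the two laws converges to
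$$
\erf\Big(\tfrac14\sqrt{-\log\det(I-K)}\Big).
$$
An asymptotically optimal test uses a single determinant. For $\varrho\geq1$ the distance converges to one.

The closest earlier result on the first question is due to Ricard \cite{Ric}. For $d>0$ the limit operators of \eqref{basic} are, up to scaling and similarity, the $t$-Gaussians of Bo\.zejko and Wysocza\'nski \cite{BW} with $t=1/d$. Ricard showed that their von Neumann algebra acquires a type I summand exactly outside the interval above, and he also compared the $C^*$-algebras. This special case of Theorem \ref{outliers} is thus a random matrix form of his theorem. Our proof uses an intertwining operator which needs no positivity, so it covers indefinite, complex and noncommuting parameters. Outliers of one given selfadjoint polynomial are described in \cite{BBC}, and the link between vector states of random matrices and conditional freeness is developed in \cite{CDG}.

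The second question is well understood for one matrix with an additive spike \cite{BL,EKJ,MRZ} and for spiked sample covariance matrices \cite{OMH}. Sharp thresholds and spectral methods for several matrices with correlated rank one spikes were obtained recently in \cite{DHL,YSL}. For $D_i=I_\kappa$ our threshold is of the same kind as these. The contribution of Theorem \ref{contig} is the exact limit for multiplicative and mixed deformations of any fixed rank, in the whole range $\varrho<1$.

Section \ref{S1} is deterministic. It introduces the limit operators, their Weyl function and the intertwining operator. Theorem \ref{outliers} is proved in Section \ref{S2} and Theorem \ref{contig} in Section \ref{S3}. Section \ref{S4} comments on the scope of the two theorems.

\section{The limit operators and their Weyl function}\label{S1}

For a tuple $Z=(Z_1\dts Z_k)$ and a word $w=i_1\dots i_n$ over $\{1\dts k\}$ we write $Z^w=Z_{i_1}\cdots Z_{i_n}$ and $|w|=n$. A \emph{polynomial} is a finite sum $P(z)=\sum_wP_w\otimes z^w$ with square complex matrices $P_w$ of a common size. It is \emph{scalar} if this size is one. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_2$.

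Let $\cF$ be the Hilbert space with orthonormal basis $(e_w)$ indexed by all words. Let $\Omega=e_\emptyset$, let $p$ be the projection onto $\Comp\Omega$, and put
$$
\ell_ie_w=e_{iw},\qquad r_ie_w=e_{wi},\qquad s_i=\ell_i+\ell_i^* .
$$
The $s_i$ are free semicircular variables in the vector state $\tau$ of $\Omega$. Evaluation on the basis gives
\begin{equation}\label{comm}
r_j^*s_i-s_ir_j^*=\delta_{ij}\,p,\qquad r_j^*p=0,\qquad pr_i^*=p\ell_i^* .
\end{equation}
We write $s_i$ also for $I_\kappa\otimes s_i$. Define $\cE:\Comp^\kappa\to\Comp^\kappa\otimes\cF$ by $\cE\xi=\xi\otimes\Omega$, and set
\begin{equation}\label{x}
x_i=\big(I+\cE(B_i-I)\cE^*\big)\,s_i\,\big(I+\cE(C_i-I)\cE^*\big)+\cE A_i\cE^* .
\end{equation}
Decompose $\cF=\Comp\Omega\oplus r_1\cF\oplus\dots\oplus r_k\cF$ and identify each $r_j\cF$ with $\cF$. The only nonzero blocks of $x_i$ are then
\begin{equation}\label{blocks}
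(x_i)_{00}=A_i,\quad (x_i)_{0i}=B_i\cE^*,\quad (x_i)_{i0}=\cE C_i,\quad (x_i)_{jj}=s_i\quad(j=1\dts k).
\end{equation}

Hence $\cE^*x^w\cE$ is a sum over the noncrossing partitions of the positions of $w$ into pairs of equal letters and singletons, where no singleton lies under a pair. A partition contributes the product, from left to right, of $D_i$ for each outer pair and $A_i$ for each singleton with letter $i$. For \eqref{basic} with $k=1$ these sums are the numbers $\pi_n^{(d)}$ of \cite{PW1}.

For a tuple $Z$ of square matrices let $\varrho(Z)$ be the spectral radius of $\sum_iZ_i\otimes\overline{Z_i}$, which is the matrix of the map $\Phi_Z(Q)=\sum_iZ_iQZ_i^*$. Thus $\varrho=\varrho(M)$. The following facts are standard.

\begin{lemma}\label{radius}
For every tuple $Z$ of square matrices the following hold.
\begin{itemize}
\item[(i)] There is a nonzero $Q\geq0$ with $\Phi_Z(Q)=\varrho(Z)Q$.
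\item[(ii)] $\big(\sum_{|w|=n}\|Z^w\|_2^2\big)^{1/n}\to\varrho(Z)$. In particular, each $Z_i$ has spectral radius at most $\varrho(Z)^{1/2}$.
\item[(iii)] If $v_1\dts v_k$ are isometries with orthogonal ranges, then $\sum_iZ_i\otimes v_i$ and $\sum_iZ_i\otimes v_i^*$ have spectral radius at most $\varrho(Z)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) is the Perron--Frobenius theorem for positive maps, see \cite{EH}. The sum in (ii) equals $\tr\Phi_Z^n(I)$. Gelfand's formula gives the upper bound, and $I\geq Q/\|Q\|$ gives the lower bound. The squared norms of the $n$-th powers of the operators in (iii) are $\|\sum_{|w|=n}(Z^w)^*Z^w\|$ and $\|\sum_{|w|=n}Z^w(Z^w)^*\|$. Both are at most the sum in (ii).
\end{proof}

The central object is the polynomial
$$
u(z)=I-\sum_{i=1}^kA_i\otimes z_i-\sum_{i=1}^k\Theta_i\otimes z_i^2 .
$$
For any tuple $Z$ of bounded operators, $u(Z)$ is the Schur complement of the lower right identity block of $I-\sum_iM_i\otimes Z_i$. Hence one of these two operators is injective, or invertible, if and only if the other is. For matrices their determinants agree, so that
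\begin{equation}\label{detK}
\det u(t\overline M)=\det(I-tK),\qquad t\in\Comp .
\end{equation}
We also note a scaling rule. For $t>0$, the tuple \eqref{M} built from $tA_i$ and $t^2\Theta_i$ is conjugate to $tM$ by $\diag(I_\kappa,tI_{k\kappa})$. Therefore
\begin{equation}\label{scaling}
\text{replacing }(A_i,\Theta_i)\text{ by }(tA_i,t^2\Theta_i)\text{ replaces }K\text{ by a matrix similar to }t^2K .
\end{equation}

\begin{proposition}\label{explicit}
\begin{itemize}
\item[(i)] If all $A_i=0$, then $\varrho=\varrho(\Theta)^{1/2}$ and
$$
\det(I-tK)=\det\Big(I-t^2\sum_i\Theta_i\otimes\overline{\Theta_i}\Big)\prod_i\det\big(I-t^2\Theta_i\otimes\overline{\Theta_i}\big).
$$
If moreover $D_i=\diag(d_1\dts d_\kappa)$ for all $i$, then $\varrho=\sqrt k\,\max_j|d_j-1|$.
\item[(ii)] If $\kappa=1$ and $A_i=a_i$, $D_i=d_i$ are real, then $\varrho<1$ if and only if all $d_i\in(0,2)$ and
$$
\sum_{i=1}^k\Big((d_i-1)^2+\frac{d_i}{2-d_i}\,a_i^2\Big)<1 .
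$$
\end{itemize}
\end{proposition}

\begin{proof}
The nonzero blocks of $M_i^2$ are
\begin{equation}\label{M2}
(M_i^2)_{00}=A_i^2+\Theta_i,\quad (M_i^2)_{0i}=A_i\Theta_i,\quad (M_i^2)_{i0}=A_i,\quad (M_i^2)_{ii}=\Theta_i .
\end{equation}
In case (i) these matrices are block diagonal. The product formula then follows from \eqref{detK}, and the value of $\varrho$ from Lemma \ref{radius}(ii) applied to $\Theta$.

In case (ii) put $\theta_i=d_i-1$. As $M_i$ has two eigenvalues with product $-\theta_i$, the inequality $\varrho<1$ forces $|\theta_i|<1$, which we now assume. A Schur complement in \eqref{detK} gives, for $t\in[0,1]$,
$$
\det(I-tK)=\Big(1-\sum_ih_i(t)\Big)\prod_i(1-t^2\theta_i^2),\qquad h_i(t)=t^2\theta_i^2+ta_i^2\,\frac{1+t\theta_i}{1-t\theta_i}.
$$
By Lemma \ref{radius}(i), $\varrho<1$ holds if and only if $\sum_ih_i<1$ on $[0,1]$. It remains to show that $h_i(1)<1$ implies $h_i(t)\leq h_i(1)$. We have
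$$
1-h_i(t)=\frac{1+t\theta_i}{1-t\theta_i}\big((1-t\theta_i)^2-ta_i^2\big),
$$
so $h_i(1)<1$ means $a_i^2<(1-\theta_i)^2$. The required inequality is affine in $a_i^2$ and holds for $a_i=0$. It holds for $a_i^2=(1-\theta_i)^2$ because $1-t\theta_i-\sqrt t(1-\theta_i)=(1-\sqrt t)(1+\sqrt t\,\theta_i)\geq0$.
\end{proof}

With a tuple $Z$ of square matrices we associate the linear polynomial
$$
L_Z(z)=\Big(I+\sum_iZ_i^2\Big)\otimes1-\sum_iZ_i\otimes z_i .
$$
Determinants of operators are taken only for finite rank perturbations of the identity.

\begin{proposition}\label{weyl}
If $\varrho(Z)<1$, then $L_Z(s)$ is invertible, $(\mathrm{id}\otimes\tau)(L_Z(s)^{-1})=I$, and
$$
\det\big(L_Z(x)L_Z(s)^{-1}\big)=\det u(Z).
$$
\end{proposition}

\begin{proof}
Since $\ell_i^*\ell_j=\delta_{ij}$, we have the factorization (cf.\ \cite{Leh})
$$
L_Z(s)=\Big(I-\sum_iZ_i\otimes\ell_i^*\Big)\Big(I-\sum_iZ_i\otimes\ell_i\Big).
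$$
Both factors are invertible by Lemma \ref{radius}(iii), and the first one fixes every vector $\xi\otimes\Omega$. Hence $L_Z(s)^{-1}(\xi\otimes\Omega)=\sum_wZ^w\xi\otimes e_w$, which proves the first two claims.

Write $L_Z(x)$ as a $2\times2$ block operator with respect to $\cF=\Comp\Omega\oplus\Omega^\perp$. By \eqref{blocks}, its lower right block $L'$ is a direct sum of copies of $L_Z(s)$. By the first part, the Schur complement of $L'$ is
$$
\Big(I+\sum_iZ_i^2\Big)\otimes I_\kappa-\sum_iZ_i\otimes A_i-\sum_i(Z_i\otimes B_i)(Z_i\otimes C_i).
$$
This is $u(Z)$ with the tensor factors exchanged. Thus $\det(L_Z(x)(I\oplus L')^{-1})=\det u(Z)$. For $A_i=0$, $B_i=C_i=I$ the same formula reads $\det(L_Z(s)(I\oplus L')^{-1})=1$, and we divide.
\end{proof}

So $u$ is the Weyl function of the tuple $x$, with a matrix tuple $Z$ as the spectral parameter. For \eqref{basic} with $k=1$ one has
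$$
u(\zeta)=1-(d-1)\zeta^2=d\zeta\,Q_{(d)}(\zeta+\zeta^{-1}),\qquad 0<|\zeta|<1,
$$
where $Q_{(d)}$ is the limit Weyl function of \cite{PW1}. In the theory of Jacobi matrices this normalization is called the Jost function \cite{KS}. The next result evaluates $u$ at the operators $r_i^*$, and this lets us treat all polynomials at once.

\begin{proposition}\label{intertwine}
There is a bounded operator $T$ on $\Comp^\kappa\otimes\cF$ such that
$$
Tx_i=s_iT,\qquad i=1\dts k,
$$
and which is injective if $\varrho\leq1$.
\end{proposition}

\begin{proof}
By \eqref{blocks}, conjugation by $\diag(I,C_1\otimes1\dts C_k\otimes1)$ replaces $(B_i,C_i)$ by $(D_i,I)$. We may therefore assume that
$$
x_i=s_i+f_i,\qquad f_i=A_i\otimes p+\Theta_i\otimes p\ell_i^* .
$$
Put $T=u(r_1^*\dts r_k^*)$. By \eqref{comm} we have $r_j^{*2}s_i-s_ir_j^{*2}=\delta_{ij}\,p\ell_i^*$. Hence $Ts_i=s_iT-f_i$ and $Tf_i=f_i$, which gives $Tx_i=s_iT$.

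For injectivity it suffices to show that $R=\sum_iZ_i\otimes r_i^*$ has no nonzero fixed vector whenever $\varrho(Z)\leq1$. We use induction on the size of the $Z_i$. If they have a nontrivial common invariant subspace, then $R$ is block triangular. Both diagonal tuples $Z'$ satisfy $\varrho(Z')\leq1$ by Lemma \ref{radius}(ii), and the induction hypothesis applies.

Otherwise take $Q$ from Lemma \ref{radius}(i). As $Z_iQZ_i^*\leq\varrho(Z)Q$, the range of $Q$ is invariant under all $Z_i$, so $Q>0$. After replacing $Z_i$ by $Q^{-1/2}Z_iQ^{1/2}$ we have $RR^*=\varrho(Z)I$, so $\|R\|\leq1$. Let $R\psi=\psi$, and let $\psi_n$ be the component of $\psi$ on the words of length at least $n$. Then $\|\psi\|=\|R^n\psi\|=\|R^n\psi_n\|\leq\|\psi_n\|\to0$.
\end{proof}

\section{Outliers of polynomials in deformed Wigner matrices}\label{S2}

In this section $W_i=N^{-1/2}[w^{(i)}_{ab}]_{a,b=1}^N$ is real symmetric. The variables $w^{(i)}_{ab}$, $a\leq b$, are independent and centered, and have finite fourth moments. Their law depends only on $i$ and on whether $a=b$, and the off-diagonal variance is one. Anderson \cite[Theorem 1 and Corollary 1]{And} proved that almost surely, for all polynomials $P$ and all words $w$,
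\begin{equation}\label{strong}
\|P(W)\|\to\|P(s)\|,\qquad N^{-1}\tr W^w\to\tau(s^w).
\end{equation}

We will use the following consequence. If $P(s)$ is invertible, then its inverse is a norm limit of polynomials in $s$. So for small $\eps>0$ there is a polynomial $Q$ with $\|Q(s)-P(s)^{-1}\|<\eps$. Applying \eqref{strong} to $Q$ and $I-QP$, we see that almost surely, for large $N$, the matrix $P(W)$ is invertible and
\begin{equation}\label{approx}
\|P(W)^{-1}-Q(W)\|\leq C_P\,\eps .
\end{equation}

Let $E$ be the $N\times\kappa$ matrix formed by the first $\kappa$ columns of $I_N$. The next lemma is the path count of \cite{PW1}, with colours added.

\begin{lemma}\label{iso}
For every word $w$ one has $E^*W^wE\to\tau(s^w)I_\kappa=\cE^*s^w\cE$ in probability.
\end{lemma}

\begin{proof}
By \cite[Lemma 2]{And}, truncating and renormalizing the entries changes $W_i$ arbitrarily little in norm as $N\to\infty$. So we may assume that the entries are bounded. Let $n=|w|$. The second moment of $(W^w)_{ab}$ is a sum over pairs of walks of length $n$ from $a$ to $b$, with steps coloured by $w$. Each pair contributes $O(N^{-n})$, and contributes zero unless every coloured edge is used at least twice. Hence only pairs with at most $n+1$ vertices count. For $a\neq b$ two vertices are fixed, and the sum is $O(N^{-1})$.

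For $a=b$ only those pairs survive in the limit which cover a tree with $n$ edges, each exactly twice and in one colour. A closed walk on a tree uses each edge an even number of times. So the two walks share no edge and no vertex except $a$. Each of them is then encoded by a noncrossing pairing of equal letters of $w$, and there are $\tau(s^w)$ such pairings. Thus the second moment tends to $\tau(s^w)^2$. The same count for one walk shows that the mean tends to $\tau(s^w)$.
\end{proof}

For a polynomial $P$ the difference $P(x)-P(s)$ has finite rank. We put
$$
\Delta_P(\zeta)=\det\big((P(x)-\zeta)(P(s)-\zeta)^{-1}\big),\qquad\zeta\notin\spec P(s).
$$
This function is holomorphic and tends to $1$ at infinity. Its zeros are eigenvalues of $P(x)$, and at all other points of its domain $P(x)-\zeta$ is invertible.

\begin{proposition}\label{ratio}
Let $\mathcal C\subset\Comp\setminus\spec P(s)$ be compact. With probability tending to one $P(W)$ has no eigenvalue in $\mathcal C$, and
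$$
\sup_{\zeta\in\mathcal C}\left|\frac{\det(P(X)-\zeta)}{\det(P(W)-\zeta)}-\Delta_P(\zeta)\right|\to0\quad\text{in probability}.
$$
\end{proposition}

\begin{proof}
Passing to subsequences, we may assume that Lemma \ref{iso} holds almost surely for all words. The matrix $X_i$ is given by \eqref{x} with $(W,E)$ in place of $(s,\cE)$. Expand $P(X)$, and in each term containing $E$ single out the first $E$ and the last $E^*$. This gives
$$
P(X)-P(W)=\cK_N\Gamma_N\cK_N^*,\qquad \cK_N=I\otimes\big[W^wE\big]_{|w|\leq\deg P}.
$$
Here $\cK_N$ is a block row, and $\Gamma_N$ is a matrix of fixed size whose entries are fixed polynomials in the entries of the matrices $E^*W^wE$. The same expansion gives $P(x)-P(s)=\cK\Gamma\cK^*$, and $\Gamma_N\to\Gamma$.

For $\zeta\notin\spec P(s)$ the ratio of determinants equals
$$
\det\big(I+\Gamma_N\cK_N^*(P(W)-\zeta)^{-1}\cK_N\big).
$$
By \eqref{approx} and Lemma \ref{iso} it converges to $\det(I+\Gamma\cK^*(P(s)-\zeta)^{-1}\cK)=\Delta_P(\zeta)$. By \eqref{approx} again, for large $N$ the resolvents of $P(W)$ are uniformly bounded at $\zeta$, hence in a neighbourhood of $\zeta$. Compactness and Vitali's theorem finish the proof.
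\end{proof}

A point $\zeta\notin\spec P(s)$ is called an \emph{outlier} of $P(X)$ if $\dist(\zeta,\spec P(X))\to0$ in probability. By Proposition \ref{ratio} and Rouch\'e's theorem, every isolated zero of $\Delta_P$ is an outlier. The polynomial
$$
P_*(z)=\matp{\sum_i\overline{M_i}\otimes z_i&-\sum_i\overline{M_i}^{\,2}\otimes1\\ I\otimes1&0}
$$
is modelled on the Ihara--Bass form of the nonbacktracking matrix used in \cite{Krz}.

\begin{theorem}\label{outliers}
Let $X$ be given by \eqref{model}, with Wigner matrices as above.
\begin{itemize}
\item[(i)] If $\varrho\leq1$, then for every polynomial $P$ and every $\eps>0$, with probability tending to one, all eigenvalues of $P(X)$ lie within $\eps$ of $\spec P(s)$.
\item[(ii)] The spectrum of $P_*(s)$ lies in $\{|\lambda|\leq\sqrt\varrho\}$. Take a closed disc in $\{|\lambda|>\sqrt\varrho\}$ with no eigenvalue of $K$ on its boundary. With probability tending to one, $P_*(X)$ and $K$ have the same number of eigenvalues in this disc, counted with multiplicity. In particular, if $\varrho>1$, then $\varrho$ is an outlier of $P_*(X)$.
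\item[(iii)] If $\varrho>1$, then $P(X)$ has an outlier for some scalar polynomial $P$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\zeta\notin\spec P(s)$ and $(P(x)-\zeta)\psi=0$. Proposition \ref{intertwine} gives $(P(s)-\zeta)(I\otimes T)\psi=0$, and hence $\psi=0$. So $\Delta_P$ has no zeros. The norm of $P(X)$ is at most a constant $C$ with probability tending to one. It remains to apply Proposition \ref{ratio} to the set $\{|\zeta|\leq C,\ \dist(\zeta,\spec P(s))\geq\eps\}$.

(ii) Let $|\lambda|>\sqrt\varrho$ and $Z=\overline M/\lambda$, so that $\varrho(Z)<1$. The Schur complement of the lower right block of $\lambda-P_*(z)$ is $\lambda L_Z(z)$. Hence $\lambda\notin\spec P_*(s)$ by Proposition \ref{weyl}. Propositions \ref{ratio} and \ref{weyl}, together with \eqref{detK}, give
$$
\frac{\det(P_*(X)-\lambda)}{\det(P_*(W)-\lambda)}=\frac{\det L_Z(X)}{\det L_Z(W)}\to\det(I-K/\lambda).
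$$
Thus $\Delta_{P_*}(\lambda)=\det(I-K/\lambda)$, and Proposition \ref{ratio} with Rouch\'e's theorem gives the count. Finally, $\varrho$ is an eigenvalue of $K$ by Lemma \ref{radius}(i), and $\varrho>\sqrt\varrho$ when $\varrho>1$.

(iii) By the formula for $\Delta_{P_*}$, the part of $\spec P_*(x)$ outside the disc $\{|\lambda|\leq\sqrt\varrho\}$ is a finite set containing $\varrho$. Runge's theorem gives polynomials $q_m$ in one variable which tend uniformly to $1$ near $\varrho$, and to $0$ near the disc and the other points. Then, in norm, $q_m(P_*(s))\to0$ and $q_m(P_*(x))\to\Pi$, where $\Pi\neq0$ is the Riesz projection at $\varrho$. The differences $q_m(P_*(x))-q_m(P_*(s))$ have finite rank. So $\Pi$ is compact, hence of finite rank, and $\tr\Pi\geq1$.

View $\Pi$ as a matrix of operators on $\Comp^\kappa\otimes\cF$. Some diagonal entry $\Pi_{jj}$ has nonzero trace, and so has an eigenvalue $\mu\neq0$, which is isolated in its spectrum. The $(j,j)$ entry $P_m$ of $q_m\circ P_*$ is a scalar polynomial with $P_m(x)\to\Pi_{jj}$ and $P_m(s)\to0$. For large $m$ the operator $P_m(x)$ therefore has a spectral point $\zeta$ with $|\zeta|>\|P_m(s)\|$. It is a zero of $\Delta_{P_m}$, and it is isolated because $\Delta_{P_m}(\infty)=1$.
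\end{proof}

For \eqref{basic} a scalar polynomial can be named. The eigenvector below was found by Ricard \cite{Ric} for $d>0$.

\begin{proposition}\label{squares}
Let $X_i=H^{(d)}W_i$ with $d\in\Comp$. If $k|d-1|^2\leq1$, then no polynomial in $X$ has an outlier. If $k|d-1|^2>1$, then $X_1^2+\dots+X_k^2$ has the outlier $kd+\frac d{d-1}$.
\end{proposition}

\begin{proof}
The first claim follows from Theorem \ref{outliers}(i) and Proposition \ref{explicit}(i). For the second put $y=\sum_ix_i^2$ and $g_n=(\sum_i\ell_i^2)^n\Omega$. The vectors $g_n$ are orthogonal, $\|g_n\|^2=k^n$, and
$$
yg_0=g_1+kdg_0,\qquad yg_1=g_2+(k+1)g_1+kdg_0,
$$
$$
yg_n=g_{n+1}+(k+1)g_n+kg_{n-1},\qquad n\geq2 .
$$
Hence $\sum_n(k(d-1))^{-n}g_n$ converges and is an eigenvector of $y$ with eigenvalue
$$
kd+\frac d{d-1}=k+1+\sqrt k\,(\omega+\omega^{-1}),\qquad\omega=\sqrt k\,(d-1).
$$
Since $|\omega|>1$, this point lies outside the Marchenko--Pastur interval $\spec\sum_is_i^2=[(\sqrt k-1)^2,(\sqrt k+1)^2]$. The complement of the interval is connected, so the point is an isolated zero of the corresponding function $\Delta_P$.
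\end{proof}

For $k=1$ the outlier is $d^2/(d-1)$, the square of the two outliers found in \cite{PW1}.

\section{Representation and convergence of the likelihood ratio}\label{S3}

From now on the $W_i$ are GOE matrices, with density proportional to $\exp(-\frac N4\tr W_i^2)$. The $A_i$ are real symmetric, the $D_i$ are real positive definite, and $B_i=C_i=D_i^{1/2}$. Let $O$ be an independent Haar orthogonal matrix. We denote by $\Pp_N$ the law of
$$
Y=(OX_1O^\top\dts OX_kO^\top)
$$
and by $\Qq_N$ the law of $(W_1\dts W_k)$. For $d>0$ the tuple \eqref{basic} is simultaneously similar to such a $Y$, so all its similarity invariants are functions of $Y$.

The two sequences of laws are \emph{mutually contiguous} if the same sequences of events have probability tending to zero under both. We write $d_{TV}(\Pp,\Qq)=\sup_S|\Pp(S)-\Qq(S)|$.

\begin{theorem}\label{contig}
Under the assumptions of this section, let $\varrho<1$ and put $\sigma^2=-\frac12\log\det(I-K)$. Then
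\begin{itemize}
\item[(i)] $\Pp_N$ and $\Qq_N$ are mutually contiguous, and for any unit vectors $v_N=v_N(Y)$ the sequence $\sqrt N\,\|(OE)^\top v_N\|$ is tight;
\item[(ii)] there are constants $c_N$ such that, in probability under both laws,
$$
\log\frac{d\Pp_N}{d\Qq_N}(Y)+\frac12\log|\det L_M(Y)|-c_N\to0;
$$
\item[(iii)] $\log(d\Pp_N/d\Qq_N)$ converges in law to $\cN(-\sigma^2/2,\sigma^2)$ under $\Qq_N$ and to $\cN(\sigma^2/2,\sigma^2)$ under $\Pp_N$, and $d_{TV}(\Pp_N,\Qq_N)\to\erf(\sigma/\sqrt8)$.
\end{itemize}
If instead $\varrho\geq1$, then
\begin{itemize}
\item[(iv)] $d_{TV}(\Pp_N,\Qq_N)\to1$.
\end{itemize}
\end{theorem}

The idea is to construct, for the \emph{undeformed} matrices, a random frame which looks like $OE$. Comparing planted and unplanted joint laws is a device from random constraint satisfaction \cite{ACO}. Replacing a uniform frame by a tilted Gaussian one is familiar from spherical integrals \cite{GM}. Here the right tilt turns out to be a Schur complement of $L_M$.

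For the sake of (iv) we prove (i)--(iii) for a slightly larger class. The matrix $X_i$ consists of three independent blocks:
\begin{itemize}
\item the lower right block, which is that of $W_i$;
\item the lower left block, whose $N-\kappa$ rows are independent $\cN(0,D_i/N)$ vectors;
\item the corner $A_i+N^{-1/2}\Xi_i$.
\end{itemize}
We allow $\Xi_i$ to have any nondegenerate centered Gaussian law on the real symmetric $\kappa\times\kappa$ matrices, not depending on $N$. Changing this law amounts to adding to $X_i$ a matrix of rank at most $\kappa$ whose norm tends to zero in probability.

In the next three lemmas $\varrho<1$. Put $J_i=D_i^{-1}-I$, $F_i=A_i+J_iA_i+A_iJ_i$ and
$$
V(z)=I+\sum_i\Big((\Theta_i+A_iD_i^{-1}A_i)\otimes1-F_i\otimes z_i+J_i\otimes z_i^2\Big).
$$

\begin{lemma}\label{good}
There is $c>0$ such that the event
$$
\cG_N=\big\{V(Y)\geq cI,\ \max_i\|Y_i\|\leq3\big\}
$$
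has probability tending to one under $\Pp_N$ and $\Qq_N$. On $\cG_N$ the norms of $L_M(Y)^{\pm1}$ are bounded by a constant, the $(0,0)$ block of $L_M(Y)^{-1}$ is $V(Y)^{-1}$, and $\det L_M(Y)=\det V(Y)\prod_i(\det D_i)^N$.
\end{lemma}

\begin{proof}
We omit the tensor signs. By \eqref{M} and \eqref{M2}, the nonzero blocks of $L=L_M(z)$ are
$$
L_{00}=I+\sum_i(A_i^2+\Theta_i-A_iz_i),\quad L_{0i}=(A_i-z_i)\Theta_i,\quad L_{i0}=A_i-z_i,\quad L_{ii}=D_i .
$$
Since $\Theta_iD_i^{-1}=-J_i$, we get $L_{00}-\sum_iL_{0i}D_i^{-1}L_{i0}=V(z)$. This proves the assertions about $L_M(Y)$.

By Proposition \ref{weyl}, the selfadjoint operator $V(s)$ is invertible. By \eqref{scaling} the same is true for the parameters $(tA_i,t^2\Theta_i)$, $0\leq t\leq1$. The operator depends continuously on $t$ and equals $I$ at $t=0$. Hence $V(s)\geq2cI$ for some $c>0$. Now apply Theorem \ref{outliers}(i) to the polynomials $V$ and $z_i$. Their values are symmetric matrices, so a change of $\Xi_i$ moves their eigenvalues by $o(1)$.
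\end{proof}

We write $\langle\cdot\rangle=\mathrm{id}\otimes N^{-1}\tr$, and $W_i$ for $I\otimes W_i$. The symbol $O_P(a_N)$ denotes a sequence which is tight after division by $a_N$.

\begin{lemma}\label{dyson}
The matrix $R=L_M(W)^{-1}$ satisfies
$$
\langle R\rangle=I+O_P(N^{-1}),\quad\langle W_iR\rangle=M_i+O_P(N^{-1}),\quad\langle W_i^2R\rangle=I+M_i^2+O_P(N^{-1}).
$$
\end{lemma}

\begin{proof}
Let $b=\|L_M(s)^{-1}\|^{-1}$ and let $\mu$ be the least singular value of $L_M(W)$. Choose a fixed Lipschitz function $\chi$ of $\mu$ and $\max_i\|W_i\|$, with values in $[0,1]$, as follows. It equals $1$ if $\mu\geq b/2$ and $\max_i\|W_i\|\leq3$, and it equals $0$ if $\mu\leq b/4$ or $\max_i\|W_i\|\geq4$. Both arguments are $O(1)$-Lipschitz functions of $W$ for $\|\cdot\|_2$. By \eqref{strong} and Gaussian concentration, $\chi=1$ and $\nabla\chi=0$ outside an event of exponentially small probability.

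For $j=0,1,2$ the function $\chi\langle W_i^jR\rangle$ is bounded. Its gradient is $O(1)$ everywhere and $O(N^{-1/2})$ outside that event. By the Gaussian Poincar\'e inequality its entries have variance $O(N^{-2})$. It remains to estimate the means.

For a GOE matrix, $\Ee\,W_{ab}\phi(W)$ equals $N^{-1}$ times the mean derivative of $\phi$ in the direction $e_ae_b^\top+e_be_a^\top$. The derivative of $R$ with respect to $W_i$ in a direction $S$ is $R(M_i\otimes S)R$. Denoting by $R_{ab}$ the blocks of $R$ with respect to $\Comp^N$, we get
$$
\Ee\,\chi\langle W_iR\rangle=\Ee\,\chi N^{-2}\sum_{a,b}\big(R_{bb}M_iR_{aa}+R_{ba}M_iR_{ba}\big)+O(N^{-1}).
$$
The second term contributes $O(N^{-2}\|R\|_2^2)=O(N^{-1})$. Put $\Gamma=\Ee\,\chi\langle R\rangle$. The variance bound, and the same computation with $W_iR$ in place of $R$, give
\begin{equation}\label{SD}
\Ee\,\chi\langle W_iR\rangle=\Gamma M_i\Gamma+O(N^{-1}),\qquad
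\Ee\,\chi\langle W_i^2R\rangle=\Gamma+\Gamma M_i\Gamma M_i\Gamma+O(N^{-1}).
\end{equation}
Insert the first relation in the identity $\langle L_M(W)R\rangle=I$ and write $\Gamma=I+\delta$. This yields
$$
\delta-\sum_iM_i\delta M_i=\sum_iM_i\delta M_i\delta+O(N^{-1}).
$$
By \eqref{strong}, \eqref{approx} and Proposition \ref{weyl} we have $\delta\to0$. By the Cauchy--Schwarz inequality, the $n$-th power of the map $\delta\mapsto\sum_iM_i\delta M_i$ has norm at most $\sum_{|w|=n}\|M^w\|_2^2$. Its spectral radius is thus at most $\varrho<1$. Hence $\delta=O(N^{-1})$, and \eqref{SD} completes the proof.
\end{proof}

\begin{lemma}\label{clt}
There are constants $\lambda_N$ such that $\Lambda_N=\log|\det L_M(Y)|-\lambda_N$ has the following property. Every subsequence has a further subsequence along which, for some $v\geq0$, $\Lambda_N$ converges in law to $\cN(0,v)$ under $\Qq_N$ and to $\cN(\log\det(I-K),v)$ under $\Pp_N$.
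\end{lemma}

\begin{proof}
Let $C$ bound $\|L_M(Y)^{\pm1}\|$ on $\cG_N$, and choose $\varphi\in C_c^\infty(\Real)$ with $\varphi(t)=\frac12\log|t|$ for $C^{-1}\leq|t|\leq C$. On $\cG_N$ we have
$$
\log|\det L_M(W)|=\phi(W):=\tr\varphi\left(\matp{0&L_M(W)\\L_M(W)^\top&0}\right).
$$
On symmetric $n\times n$ matrices, the first two derivatives of $S\mapsto\tr\varphi(S)$ in a direction $\dot S$ are bounded by $\sqrt n\,\|\varphi'\|_\infty\|\dot S\|_2$ and $\|\varphi''\|_\infty\|\dot S\|_2^2$. So, as a function of independent standard Gaussian variables, $\phi$ has gradient $O(1)$ and Hessian of operator norm $O(N^{-1})$. In particular $\Var\phi=O(1)$.

By the second order Poincar\'e inequality \cite[Theorem 2.2]{Cha}, the total variation distance from the law of $\phi$ to the normal law with the same mean and variance is at most
$$
2\sqrt5\,\big(\Ee\|\nabla\phi\|^4\big)^{1/4}\big(\Ee\|\nabla^2\phi\|^4\big)^{1/4}/\Var\phi .
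$$
Take $\lambda_N=\Ee\phi$ and a subsequence along which $\Var\phi\to v$. The claim under $\Qq_N$ follows, by Chebyshev's inequality if $v=0$.

As $M$ is real, Propositions \ref{ratio} and \ref{weyl} with \eqref{detK} give
$$
\det L_M(X)/\det L_M(W)\to\det(I-K)>0
$$
in probability. By Lemma \ref{good}, a change of $\Xi_i$ multiplies $\det L_M(X)$ by a factor tending to one in probability. This proves the claim under $\Pp_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contig}]
In Steps 1--4 we assume $\varrho<1$.

\textit{Step 1. Two joint laws.}
Let $\gamma$ be the law of an $N\times\kappa$ matrix $G$ with independent $\cN(0,1/N)$ entries. The frame $U=G(G^\top G)^{-1/2}$ has the law of $OE$. Define a law $\tilde\Pp_N$ of $(Y,G)$ by drawing $G$ from $\gamma$, and then $Y$ from the deformed model conditioned on $OE=U$. Its $Y$-marginal is $\Pp_N$. Put $a_i=U^\top Y_iU$ and $b_i=U^\top Y_i^2U$. In an orthonormal basis extending $U$, the corner of $Y_i$ is $a_i$ and its lower left block has Gram matrix $b_i-a_i^2$. Comparing the Gaussian densities block by block, we get
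\begin{equation}\label{dP}
\log\frac{d\tilde\Pp_N}{d(\Qq_N\otimes\gamma)}=\mathrm{const}-\frac N2\sum_i\Big(q_i(a_i-A_i)-\tfrac12\tr a_i^2+\tr J_i(b_i-a_i^2)\Big).
\end{equation}
Here $q_i$ is the quadratic form for which $\Xi_i$ has density proportional to $e^{-q_i/2}$, and the constant depends on $N$.

Define $\tilde\Qq_N$ by first drawing $Y$ from $\Qq_N$. If $Y\notin\cG_N$, draw $G$ from $\gamma$. If $Y\in\cG_N$, let $G\in\Real^\kappa\otimes\Real^N$ be centered Gaussian with covariance $N^{-1}V(Y)^{-1}$. Introduce the tuple of symmetric matrices
$$
m=(g,\alpha_i,\beta_i)=(G^\top G,\ G^\top Y_iG,\ G^\top Y_i^2G).
$$
On $\cG_N$ we have
\begin{equation}\label{dQ}
\log\frac{d\tilde\Qq_N}{d(\Qq_N\otimes\gamma)}=\frac12\log\det V(Y)-\frac N2\sum_i\tr\Big((\Theta_i+A_iD_i^{-1}A_i)g-F_i\alpha_i+J_i\beta_i\Big).
\end{equation}
Note that $a_i=g^{-1/2}\alpha_ig^{-1/2}$ and $b_i=g^{-1/2}\beta_ig^{-1/2}$. So the sum in \eqref{dQ} minus the sum in \eqref{dP} is a smooth function $f(m)$ on $\{g>0\}$, which does not depend on $N$. Put
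$$
m^0=(I,\ A_i,\ A_i^2+D_i),\qquad\Psi_N=\tfrac N2\big(f(m)-f(m^0)\big).
$$
The laws $\tilde\Pp_N$ and $\tilde\Qq_N$ are equivalent. By Lemma \ref{good} there are constants $c_N'$ such that
\begin{equation}\label{LR}
\log\frac{d\tilde\Pp_N}{d\tilde\Qq_N}=c_N'-\tfrac12\Lambda_N+\Psi_N\qquad\text{on }\cG_N .
\end{equation}

\textit{Step 2. The point $m^0$ is critical for $f$.}
Write $\{S,S'\}=SS'+S'S$ and denote variations by dots. At $m^0$ the $i$-th summand in \eqref{dP} has differential $\tr(J_i\dot b_i-F_i\dot a_i)$, where
$$
\dot a_i=\dot\alpha_i-\tfrac12\{\dot g,A_i\},\qquad\dot b_i=\dot\beta_i-\tfrac12\{\dot g,A_i^2+D_i\}.
$$
The terms with $\dot\alpha_i$ and $\dot\beta_i$ cancel against those in \eqref{dQ}, and there remains
$$
\dot f=\sum_i\tr\dot g\Big(\Theta_i+A_iD_i^{-1}A_i+\tfrac12\{J_i,A_i^2+D_i\}-\tfrac12\{F_i,A_i\}\Big).
$$
Each bracket vanishes, because $J_iD_i=D_iJ_i=-\Theta_i$ and $\frac12\{F_i,A_i\}=\frac12\{J_i,A_i^2\}+A_iD_i^{-1}A_i$. Consequently $\Psi_N$ is a deterministic function of
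$$
\eta_N=\sqrt N\,(m-m^0),
$$
and this function converges locally uniformly to a quadratic form.

\textit{Step 3. Proof of} (i).
Under $\tilde\Pp_N$, the description of the blocks shows that $g-I$, $a_i-A_i$ and $b_i-a_i^2-D_i$ are $O_P(N^{-1/2})$. Hence $\eta_N$ is tight.

Under $\tilde\Qq_N$, condition on $Y\in\cG_N$. The mean of $G^\top Y_i^jG$ is the transpose of $\langle Y_i^jV(Y)^{-1}\rangle$, which is the $(0,0)$ block of $\langle Y_i^jL_M(Y)^{-1}\rangle$. The $(0,0)$ blocks of $I$, $M_i$ and $I+M_i^2$ are the components of $m^0$. By Lemma \ref{dyson}, the conditional mean of $\eta_N$ is therefore $O_P(N^{-1/2})$.

Every linear functional of $m$ is a quadratic form in $G$ whose symmetric matrix is $P(Y)$, for a fixed polynomial $P$. For $r\geq2$ the $r$-th conditional cumulant of the same functional of $\eta_N$ is
$$
2^{r-1}(r-1)!\,N^{-r/2}\tr\big(P(Y)V(Y)^{-1}\big)^r .
$$
For $r=2$ this converges in probability to a constant, by \eqref{strong} and \eqref{approx}. For $r>2$ it tends to zero. So the conditional law of $\eta_N$ converges in probability to a nonrandom Gaussian law. By Step 2, the conditional law of $\Psi_N$ converges in probability to a nonrandom law, say that of $\Psi$.

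Thus $\Psi_N$ is tight under both joint laws, and so is $\Lambda_N$ by Lemma \ref{clt}. By Markov's inequality, the left side of \eqref{LR} exceeds $t$ with $\tilde\Qq_N$-probability at most $e^{-t}$, and is below $-t$ with $\tilde\Pp_N$-probability at most $e^{-t}$. Hence $c_N'$ is bounded, and the left side of \eqref{LR} is tight under both laws. It follows that $\tilde\Pp_N$ and $\tilde\Qq_N$ are mutually contiguous, and so are their marginals.

Under $\tilde\Qq_N$, given $Y$, the vector $G^\top v_N(Y)$ is centered Gaussian with covariance $O(N^{-1})$. Also $g\to I$ in probability. So $\sqrt N\,\|U^\top v_N\|$ is tight under $\tilde\Qq_N$, and by contiguity under $\tilde\Pp_N$.

\textit{Step 4. Proof of} (ii) \textit{and} (iii).
Put $\omega_N=\exp(c_N'-\Lambda_N/2)$. Both $\omega_N$ and $1/\omega_N$ are tight. Taking expectations under $\tilde\Qq_N$, we obtain from \eqref{LR}
$$
\frac{d\Pp_N}{d\Qq_N}(Y)=\omega_N\,\Ee\big(e^{\Psi_N}\,\big|\,Y\big)\qquad\text{on }\cG_N .
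$$
In particular the conditional expectation is tight. For every $t$ we have $\Ee(e^{\min(\Psi_N,t)}\,|\,Y)\to\Ee\,e^{\min(\Psi,t)}$ in probability, and hence $\Ee\,e^\Psi<\infty$. Moreover,
$$
\Ee\Big(1_{\cG_N}\,\omega_N\big(e^{\Psi_N}-e^{\min(\Psi_N,t)}\big)\Big)\leq\tilde\Pp_N(\Psi_N>t),
$$
and the right side tends to zero as $t\to\infty$, uniformly in $N$. Therefore $\Ee(e^{\Psi_N}\,|\,Y)\to\Ee\,e^\Psi$ in probability, and
$$
\log\frac{d\Pp_N}{d\Qq_N}=c_N''-\tfrac12\Lambda_N+o(1)
$$
in $\Qq_N$-probability, with bounded constants $c_N''$. By contiguity the same holds in $\Pp_N$-probability. This is (ii).

Take a subsequence as in Lemma \ref{clt} along which $c_N''$ also converges. Under $\Qq_N$ the log-likelihood ratio then has a normal limit with variance $v/4$. By contiguity and Le Cam's first and third lemmas \cite[Chapter 6]{vdV}, the limit is $\cN(-v/8,v/4)$ under $\Qq_N$ and $\cN(v/8,v/4)$ under $\Pp_N$. By Lemma \ref{clt} the two means differ by $-\frac12\log\det(I-K)$. Hence $v/4=\sigma^2$ for every such subsequence, which proves the convergence in law. Finally,
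$$
d_{TV}(\Pp_N,\Qq_N)=\Ee_{\Qq_N}\Big(1-\frac{d\Pp_N}{d\Qq_N}\Big)_+\to\erf(\sigma/\sqrt8).
$$

\textit{Step 5. Proof of} (iv).
Let $\varrho\geq1$ and $0<t<\varrho^{-1/2}$. Replace $Y_i$ by $tY_i+\sqrt{1-t^2}\,W_i'$, with new independent GOE matrices $W_i'$. This operation preserves $\Qq_N$ and does not increase the total variation distance. It maps $\Pp_N$ to a law of our larger class with parameters $(tA_i,t^2\Theta_i)$. By \eqref{scaling} and (iii),
$$
\liminf_{N\to\infty}d_{TV}(\Pp_N,\Qq_N)\geq\erf\Big(\tfrac14\sqrt{-\log\det(I-t^2K)}\Big).
$$
Since $\varrho$ is an eigenvalue of $K$, the right side tends to one as $t\uparrow\varrho^{-1/2}$.
\end{proof}

\section{Final remarks}\label{S4}

For the Gaussian matrices \eqref{basic} with real $d$ and $k(d-1)^2<1$, Proposition \ref{explicit}(i) gives
$$
\sigma^2=-\tfrac12\log\big(1-k(d-1)^2\big)-\tfrac k2\log\big(1-(d-1)^2\big).
$$
For $k=1$ the rotated matrix carries the same information as its eigenvalues. So for $0<d<2$ the total variation distance between the laws of the spectra of $H^{(d)}W$ and $W$ tends to $\erf\big(\sqrt{-\log(d(2-d))/8}\,\big)$. In the setting of Section \ref{S3} the two thresholds differ only at $\varrho=1$. There no fixed polynomial has an outlier, but the deformation can be detected with vanishing error.

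The number $\varrho$ does not measure the size of the deformation, since the two parts may compensate each other. For instance, take
$$
k=1,\qquad\kappa=2,\qquad D_1=\matp{d&0\\0&1},\qquad A_1=\matp{0&1\\1&0}.
$$
Then $\det u(\zeta)=1-d\zeta^2$ and $\varrho=|d|$. For $-1\leq d<0$ the additive term, which destroys the selfadjointness in the indefinite inner product, removes both nonreal outliers of $H^{(d)}W$.

Let us also note the limits of the results. The numbers $k$, $\kappa$ and the polynomial are fixed as $N\to\infty$. Outliers are defined relative to the spectrum of $P(s)$, and Theorem \ref{outliers} says nothing about the eigenvalues inside this set. The proof of Theorem \ref{contig} uses the Gaussian density and its orthogonal invariance, and we make no claim about total variation for other distributions of the entries.

\end{document}
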